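# Lower Bounds without Locality: Exact Smoothing Cannot Improve Dimension-Free Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact Gaussian-smoothed gradient depends on the objective everywhere, so the classical lower bounds for local oracles do not apply to it. In fact, one exact query can solve standard hard instances. We prove that the classical dimension-free rates nevertheless cannot be improved, even by a randomized method that evaluates exponentially many arbitrary linear functionals of the objective, exactly, in every iteration. This covers every smoothing kernel, schedule and update rule. In particular, smoothed SGD and smoothed Adam need $\Omega(\epsilon^{-4})$ samples to find an $\epsilon$-stationary point. We also obtain tight bounds for deterministic, finite-sum and convex problems. All of them follow from one theorem, which makes any smooth robust zero-chain hard for nonlocal methods by adding an arbitrarily small hierarchy of Gaussian perturbations.

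## 1 Introduction

Consider minimizing $f(x)=E(f_k(x))$ over $\mathbb R^d$, where $k$ indexes a random sample. The Gaussian smoothing of a function $g$ is

$$g_\sigma(x)=\pi^{-d/2}\int_{\mathbb R^d}g(x+\sigma y)\,e^{-\|y\|^2}\,dy .$$

Starnes and Webster [1] study the iteration

$$x_t=x_{t-1}-\eta\nabla f_{k_t,\sigma_t}(x_{t-1}),$$

which they call GSmoothSGD, together with its Adam and SVRG variants. Their analysis uses exact smoothed gradients, and they advocate closed forms in place of Monte Carlo estimates. Their general rate is no better than that of SGD. This leaves open whether a better schedule, kernel or update rule could improve it.

For methods that see $f$ only near their query points, SGD is known to be optimal [4]. The proof hides information in regions that such a method is unlikely to visit. An exact smoothed gradient sees every region. The signal may be exponentially weak, but exact arithmetic can amplify it, and Example 2.1 shows that this defeats standard constructions.

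We show that the lower bounds remain true when locality is replaced by linearity. Our contributions are:

- A masking theorem that extends the hardness of any smooth robust zero-chain to exact, adaptive, arbitrary linear measurements (Section 3).
- Tight lower bounds in this model for seven standard problem classes, which cover GSmoothSGD, GSmoothAdam and GSmoothSVRG (Section 4).

**Remark 1.1.** These are worst-case bounds in dimension polynomial in $1/\epsilon$. They leave room for gains on special classes and in lower dimension, where smoothing is known to help [12]. They concern linear operations on the loss, such as $g\mapsto\nabla g_\sigma(x)$. A surrogate built from a network's architecture, such as the layerwise one in [1], need not be of this form.

### 1.1 Related Works

Oracle lower bounds go back to Nemirovski and Yudin [2]. Robust zero-chains were formalized by Carmon et al. [3] and adapted to stochastic gradients by Arjevani et al. [4]. The unmasked functions in Appendix C are variants of those in [3, 4, 5, 8]. The block constructions for finite sums follow [13, 14].

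Several works strengthen the oracle. Lower bounds are known for many parallel local queries [5, 6, 7], for proximal queries to components [8], and for quantum queries [9]. The parallel bounds are closest to ours. They cover Monte Carlo smoothing [10], but not exact smoothing. Our model contains parallel queries to derivatives of every order. Positive results for Gaussian continuation, such as [11], rely on additional assumptions about the smoothed landscape.

Arbitrary linear information is a classical subject in information-based complexity [15]. For deterministic global optimization over convex symmetric classes, it can be handled by reduction to approximation [16]. We are not aware of earlier tight dimension-free bounds in this model for stationary points, stochastic problems or convex problems.

A single Gaussian mask hides a single needle by the adaptive sensing argument of Arias-Castro, Candès and Davenport [17], and Lemma 2.1 is a form of that argument. Gaussian comparison with static perturbations was recently used against exact local gradient queries [18]. The new difficulty here is that a mask may depend on the hidden directions, and so may reveal them.

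## 2 Background and preliminaries

Constants $c,C>0$ may change from line to line. We write

$$\|g\|_{r,R}=\max_{0\le j\le r}\ \sup_{\|x\|\le R}\|\nabla^jg(x)\| ,$$

using the operator norm. For $z\in\mathbb R^T$, let $z^t=(z_1,\dots,z_t,0,\dots,0)$. The matrix $U\in\mathbb R^{d\times T}$ always has orthonormal columns $u_1,\dots,u_T$.

**Definition 2.1.** A *measurement* of a function $g$ is the exact real number $\ell(g)$, where $\ell$ is any linear functional. In a *round*, an algorithm chooses a list of functionals from its random seed and all earlier answers, and receives their values.

No continuity or normalization of $\ell$ is assumed. Our instances lie in finite-dimensional spaces. We require only that the restrictions of the functionals to these spaces, and the output, be measurable functions of the seed and the answers. A smoothed gradient consists of $d$ measurements, whatever the kernel.

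**Definition 2.2.** Fix a threshold $a>0$ and let $F:\mathbb R^T\to\mathbb R$.

(a) $F$ *stops at* $t\in\{0,\dots,T-1\}$ if $F(z)=F(z^t)$ whenever $|z_j|\le a$ for all $j>t$.

(b) $F$ is a *robust zero-chain* if, for each $i\ge1$, $F(z)=F(z^i)$ whenever $|z_j|\le a$ for all $j\ge i$.

We fix three smooth functions of one variable:

- $\chi$ takes values in $[0,1]$, equals $1$ on $[0,2]$, and vanishes on $[3,\infty)$.
- $\Psi$ is nondecreasing, vanishes on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\varphi$ is even and vanishes on $[-2a,2a]$. It satisfies $0\le\varphi''\le1$ and $|\varphi'''|\le C/a$, with $\varphi''=1$ outside $[-4a,4a]$.

In particular, $\frac12(|y|-4a)_+^2\le\varphi(y)\le\frac12y^2$. A standard convex robust zero-chain is

$$F^{\rm cvx}(z)=\sum_{i=1}^T\varphi(z_{i-1}-z_i),\qquad z_0=T^{-1/2}. \tag{2.1}$$

**Example 2.1.** Let $\sigma>0$.

(a) Let $f(x)=\frac14\|x\|^2-\chi(\|x\|)\Psi(\langle u,x\rangle)$ with $\|u\|=1$. Then $\nabla f_\sigma(0)$ is a negative multiple of $u$.

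(b) Let $f(x)=F^{\rm cvx}(U^\top x)$. Then $\nabla f_\sigma(0)$ and $\nabla^2f_\sigma(0)$ determine $U$.

With random hidden directions, local methods need $e^{cd}$ queries to find a negative value in (a). In (b), bounded local queries reveal one column per round in high dimension. Exact smoothing solves both problems in one round.

Our basic tool compares adaptive measurements of a Gaussian vector with measurements of a shifted copy.

**Lemma 2.1.** Let $g$ be a standard Gaussian vector and $v$ a fixed vector. A procedure adaptively chooses $w_1,\dots,w_N$. It observes $\langle w_i,g\rangle$ under $P_0$ and $\langle w_i,g+v\rangle$ under $P_1$. Let $X$ be the squared norm of the projection of $v$ onto $\operatorname{span}(w_1,\dots,w_N)$. Then for every event $\mathcal E$ of the transcript and every $\kappa>0$,

$$\big|P_0(\mathcal E,\ X\le\kappa^2)-P_1(\mathcal E,\ X\le\kappa^2)\big|\le\kappa/2 .$$

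The proofs of the example and the lemma are in Appendix A.

## 3 Masking a zero-chain

Let $F_1,\dots,F_K:\mathbb R^T\to\mathbb R$ be given, and associate an unknown function $f_k$ on $\mathbb R^d$ with each $F_k$. A *phased algorithm* passes through phases $t=0,\dots,T-1$ and then outputs a point $\hat x$. In phase $t$ it may measure any $f_k$ for which $F_k$ stops at $t$. Its measurements are fully adaptive, even within a phase.

**Theorem 3.1.** Let $0<a\le1\le R$, $0<\delta\le\frac12$ and $B,N,r\ge1$. Let $F_1,\dots,F_K$ be smooth with $\|F_k\|_{r+1,R}\le B$. Suppose that

$$d\ge C\frac{R^2}{a^2}\Big(T\log\frac{NTBRr}{a\delta}+\log K\Big). \tag{3.1}$$

Then there are a random matrix $U$ and random smooth functions $\xi_1,\dots,\xi_K$ such that:

(a) $\|\xi_k\|_{r,R}\le\delta$ for every $k$, almost surely.

(b) Every phased algorithm that makes at most $N$ measurements of the functions $f_k(x)=F_k(U^\top x)+\xi_k(x)$ satisfies
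$$P\big(\|\hat x\|\le R,\ |\langle u_T,\hat x\rangle|>a\big)\le\delta .$$

The proof is in Appendix B. Given $u_1,\dots,u_t$, the unknown part of a function that stops at $t$ vanishes at any fixed point of the ball with overwhelming probability. We add a Gaussian field whose covariance is a large multiple of the second moment of this unknown part. The field is uniformly tiny, yet it dominates the unknown part in every linear measurement.

This field depends on $u_1,\dots,u_t$, so it must itself be hidden from earlier phases. We therefore use one field for each phase, with each field dominating all later ones. The exponential loss in amplitude costs only the factor $T$ in (3.1).

**Corollary 3.1.** Let $F$ be a smooth robust zero-chain with $\|F\|_{r+1,R}\le B$. Assume (3.1) with $K=T$ and a larger constant $C$. Then there are random $U$ and $\xi$, with $\|\xi\|_{r,R}\le\delta$, that have the following property. Every algorithm that measures $F(U^\top x)+\xi(x)$ at most $N$ times, in fewer than $T$ rounds, satisfies

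$$P\big(\|\hat x\|\le R,\ |\langle u_T,\hat x\rangle|>a\big)\le\delta .$$

## 4 Lower bounds for smoothed gradient methods

We consider three kinds of access.

- In the *deterministic* setting, each round measures $f$.
- In the *finite-sum* setting, $f=\frac1K\sum_kf_k$ and each round measures one component of the algorithm's choice.
- In the *stochastic* setting, independent samples $f_k$ arrive one at a time. The algorithm may measure the current sample with unlimited adaptivity, and we count only samples. We assume $E\|\nabla f_k(x)-\nabla f(x)\|^2\le\lambda$.

Mean-square $L$-smoothness means $E\|\nabla f_k(x)-\nabla f_k(y)\|^2\le L^2\|x-y\|^2$. In Table 1, $\Delta$ bounds $f(0)-\inf f$ and $R_0$ bounds the norm of a minimizer. The goal is $\|\nabla f(\hat x)\|\le\epsilon$ in rows (a)–(d), and $f(\hat x)-\min f\le\epsilon$ in rows (e)–(g).

**Table 1.** Problem classes on $\mathbb R^d$.

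| | Class | Complexity $n_0$ | Chain length $\tau$ | $d_0$ |
|---|---|---|---|---|
| (a) | Deterministic, $\nabla^pf$ is $L$-Lipschitz, $p\ge1$ | $\Delta L^{1/p}\epsilon^{-(p+1)/p}$ | $n_0$ | $\tau^2$ |
| (b) | Stochastic, $f$ is $L$-smooth | $\Delta L\lambda/\epsilon^4$ | $\Delta L/\epsilon^2$ | $\tau^2$ |
| (c) | Stochastic, mean-square $L$-smooth | $\Delta L\sqrt\lambda/\epsilon^3$ | $\Delta L/(\epsilon\sqrt\lambda)$ | $\tau^2$ |
| (d) | Finite sum, mean-square $L$-smooth | $\sqrt K\Delta L/\epsilon^2$ | $n_0/K$ | $K\tau^2$ |
| (e) | Deterministic, convex, $L$-smooth | $\sqrt{LR_0^2/\epsilon}$ | $n_0$ | $\tau^4$ |
| (f) | Deterministic, convex, $L$-Lipschitz | $(LR_0/\epsilon)^2$ | $n_0$ | $\tau^4$ |
| (g) | Finite sum, each $f_k$ is $L$-smooth and $\gamma$-strongly convex | $\sqrt{KL/\gamma}\,\log(\Delta/\epsilon)$ | $n_0/K$ | $K\tau^5(\Delta/\epsilon)^2$ |

**Theorem 4.1.** Fix a row of Table 1 and assume $\tau\ge C$. In (b) and (c), assume also that $\lambda\ge C\epsilon^2$. In (g), assume also that $L\ge CK\gamma$ and $\epsilon\le c\Delta(\gamma/L)^2$. Let $N\ge1$ and

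$$d\ge Cd_0\log(Nd_0n_0).$$

Then there is a distribution on the class under which every algorithm fails with probability at least $3/4$, if it uses at most $N$ measurements and at most $cn_0$ rounds (samples, in the stochastic setting). The constants are absolute, except for their dependence on $p$ in (a).

The proof is in Appendix C. Every row is matched up to a constant by a local method:

- (a) by gradient descent and regularized Taylor methods [19];
- (b) by SGD [20];
- (c) and (d) by SPIDER [13];
- (e) and (f) by accelerated gradient and subgradient descent [21];
- (g) by Katyusha [22].

For fixed accuracy, $N$ may grow exponentially with $d$.

An iteration of GSmoothSGD or GSmoothAdam makes $d$ measurements of one sample. Row (b) therefore shows that both need $\Omega(\Delta L\lambda/\epsilon^4)$ iterations in dimension $\widetilde O(\Delta^2L^2/\epsilon^4)$. This holds for every adaptive choice of smoothing parameters, kernels and learning rates. Rows (d) and (g) apply in the same way to GSmoothSVRG.

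**Remark 4.1.** On any fixed ball, the instances in (a) can be replaced by training losses of a single neuron. Let $h$ be smooth and not a polynomial. The functions $h(\langle w,x\rangle+b)$ span a dense subspace of $C^r$ on the ball [23], and our instances form a bounded subset of a finite-dimensional space. Approximating a basis gives fixed inputs $(w_j,b_j)$ and numbers $y_j(f)$, linear in $f$, such that $\sum_jy_j(f)h(\langle w_j,x\rangle+b_j)$ is arbitrarily close to $f$ for all instances. For large $A$, the same is true of

$$\frac1{2A}\sum_j\big(h(\langle w_j,x\rangle+b_j)+Ay_j(f)\big)^2$$

after the constant $\frac A2\sum_jy_j(f)^2$ is dropped. The resulting loss is affine in $f$, so measuring it amounts to measuring $f$.

## 5 Conclusions

For the classes in Table 1, arbitrary linear information has the same dimension-free complexity as local information. Any improvement in these rates from exact smoothing must therefore use a bound on the dimension or further structure in the loss.

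Linearity cannot simply be dropped: one proximal step with a large parameter returns an approximate stationary point. We do not know what happens for exact polynomial functionals of low degree. We have also not determined the smallest dimension in which the bounds hold.

# Appendix

## A Proofs of Background Results

*Proof of Example 2.1.* In (a), $\nabla f_\sigma(0)$ is a positive multiple of $\int yf(\sigma y)e^{-\|y\|^2}dy$. By symmetry, the quadratic term contributes nothing and the integral is parallel to $u$. Its component along $u$ is negative because $\Psi\ge0$ is supported on positive arguments.

In (b), the evenness and convexity of $\varphi$ give

$$\nabla f_\sigma(0)=-c_0u_1,\qquad \nabla^2f_\sigma(0)=c_1u_1u_1^\top+c_2\sum_{i=2}^T(u_{i-1}-u_i)(u_{i-1}-u_i)^\top,$$

with known constants $c_0,c_1,c_2>0$. For $i<T$, the vector $\nabla^2f_\sigma(0)u_i$ equals $-c_2u_{i+1}$ plus a known combination of $u_1,\dots,u_i$. The columns can therefore be recovered in order. ∎

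*Proof of Lemma 2.1.* Discard linearly dependent queries and apply Gram–Schmidt. This does not change the information in the transcript, so we may assume that the $w_i$ are orthonormal. Given the past, the $i$th answer then has law $\mathcal N(0,1)$ under $P_0$ and $\mathcal N(\langle w_i,v\rangle,1)$ under $P_1$.

Stop the procedure just before any query that would make $\sum_i\langle w_i,v\rangle^2$ exceed $\kappa^2$. By the chain rule, the relative entropy between the stopped transcripts is at most $\kappa^2/2$. By Pinsker's inequality, their total variation distance is at most $\kappa/2$. The event $\mathcal E\cap\{X\le\kappa^2\}$ is determined by the stopped transcript. ∎

## B Proof of the Masking Theorem

*Proof of Theorem 3.1.* Set

$$n=d-T,\quad M=2^n,\quad \kappa=\frac{\delta}{28T^{3/2}},\quad \Lambda^2=\frac{2N}{\kappa^3},\quad \rho=2Te^{-na^2/(2R^2)} .$$

By (3.1), $n\ge d/2$ and $\rho\le\delta/4$.

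**Step 1: the construction.** Let $\Omega=\{\pm1\}^n$. For $\omega\in\Omega^T$, define recursively $u_t(\omega)=n^{-1/2}O_t\omega_t$. Here $O_t\in\mathbb R^{d\times n}$ depends only on $\omega_{<t}$, and its columns are orthonormal and orthogonal to $u_1,\dots,u_{t-1}$.

Take $\omega$ uniform and $U=U(\omega)$. For every fixed $x$ with $\|x\|\le R$, Hoeffding's inequality gives

$$P\Big(\max_{j>t}|\langle u_j,x\rangle|\ge a\ \Big|\ \omega_{\le t}\Big)\le\rho . \tag{B.1}$$

Whenever $F_k$ stops at $s$, and for each $\nu\in\Omega^T$, define

$$D_{k,s,\nu}(x)=F_k(z)-F_k(z^s),\qquad z=U(\nu)^\top x .$$

We have $\|D_{k,s,\nu}\|_{r+1,R}\le2B$. Moreover, $D_{k,s,\nu}$ vanishes near $x$ if $\max_{j>s}|z_j|<a$.

For $0\le t<T$, put $A_t=(\Lambda/\sqrt M)^{T-t}$ and

$$I_{k,t}=\{(s,\nu):\ s\ge t,\ F_k\text{ stops at }s,\ \nu_{\le t}=\omega_{\le t}\}.$$

Let all the variables $g^t_{k,s,\nu}$ be standard Gaussians, independent of each other and of $\omega$. Define

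$$\xi_k^t=A_t\sum_{(s,\nu)\in I_{k,t}}g^t_{k,s,\nu}D_{k,s,\nu},\qquad \xi_k=\sum_{t=0}^{T-1}\xi_k^t .$$

We write $g_k^t$ for the vector of Gaussian coefficients indexed by $I_{k,t}$. We work with this distribution until the end of Step 5, where we condition on (a).

**Step 2: the masks are small.** Condition on $\omega$. Fix $x$ in the ball, $j\le r+1$, and vectors $y_1,\dots,y_j$ of norm at most one.

There are $M^{T-t}$ sequences $\nu$ extending $\omega_{\le t}$. For each $s\ge t$, (B.1) shows that $\nabla^jD_{k,s,\nu}(x)\ne0$ for at most a fraction $\rho$ of them. Hence

$$\operatorname{Var}\big(\nabla^j\xi_k(x)[y_1,\dots,y_j]\big)\le\sum_tA_t^2\,TM^{T-t}\rho\,(2B)^2\le\beta^2,\qquad \beta:=2TB\Lambda^T\sqrt\rho .$$

For $j\le r$, consider the Gaussian process $Z(x,y)=\nabla^j\xi_k(x)[y,\dots,y]$ on $\|x\|\le R$, $\|y\|\le1$. Its increments have standard deviation at most $\beta(\|x-x'\|+r\|y-y'\|)$. Comparison with a linear process by the Sudakov–Fernique inequality gives

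$$E\sup|Z|\le C\beta(R+r)\sqrt d .$$

The operator norm of a symmetric tensor is attained on the diagonal. Markov's inequality therefore gives

$$P\Big(\max_k\|\xi_k\|_{r,R}>\delta\Big)\le\frac{CK(r+1)\beta(R+r)\sqrt d}{\delta}\le\frac12 . \tag{B.2}$$

The last inequality follows from (3.1), because $\log\Lambda\le C\log(NT/\delta)$.

**Step 3: the unknown part is a shift.** Suppose that $F_k$ stops at $t$, and define

$$f_k^t(x)=F_k\big((U^\top x)^t\big)+\sum_{t'\le t}\xi_k^{t'}(x).$$

This function depends only on $\omega_{\le t}$ and the Gaussians of levels at most $t$. We have

$$f_k-f_k^t=D_{k,t,\omega}+\sum_{t'>t}\xi_k^{t'} .$$

Thus $f_k$ is obtained from $f_k^t$ by replacing $g_k^t$ with $g_k^t+v_k^t$, where for $(s,\nu)\in I_{k,t}$,

$$v_k^t(s,\nu)=\frac{\mathbf 1\{s=t,\ \nu=\omega\}}{A_t}+\sum_{t<t'\le s}\frac{A_{t'}}{A_t}\,\mathbf 1\{\nu_{\le t'}=\omega_{\le t'}\}\,g^{t'}_{k,s,\nu}.$$

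The vector $v_k^t$ depends only on $\omega$ and on the Gaussians of component $k$ at levels above $t$.

Given $\omega_{\le t}$, its second moment matrix is diagonal. Indeed, the Gaussians are independent and centered, and the events $\{\nu=\omega\}$ are disjoint.

To bound the diagonal, note that $\{\nu_{\le t'}=\omega_{\le t'}\}$ has conditional probability $M^{-(t'-t)}$, while $(A_{t'}/A_t)^2=(M/\Lambda^2)^{t'-t}$. So level $t'$ contributes $\Lambda^{-2(t'-t)}$. The first term similarly contributes at most $\Lambda^{-2(T-t)}$. Summing,

$$E\big(v_k^t(v_k^t)^\top\mid\omega_{\le t}\big)\preceq2\Lambda^{-2}I . \tag{B.3}$$

A functional $\ell$ applied to component $k$ has coefficient vector $(\ell(D_{k,s,\nu}))_{(s,\nu)\in I_{k,t}}$. Let $\Pi_k^t$ be the projection onto the span of these vectors, taken over all measurements of component $k$ in phases $0,\dots,t$. Define

$$X_t=\sum_{k:\ F_k\text{ stops at }t}\|\Pi_k^tv_k^t\|^2,\qquad \mathcal G_t=\{X_s\le\kappa^2\text{ for all }s<t\}.$$

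**Step 4: comparison with an experiment that hides the future.** Fix $t$ and run the algorithm through phase $t$. For each component, let $s(k)$ be the largest $s\le t$ at which $F_k$ stops. Components with no such $s$ have not been measured and are ignored. All measurements of component $k$ occur in phases at most $s(k)$.

Consider three experiments, with the same law for $\omega$, the Gaussians and the seed:

- Under $P$, the algorithm measures the true functions $f_k$.
- Under $P'$, each $f_k$ with $s(k)<t$ is replaced by $f_k^{s(k)}$.
- Under $Q$, every $f_k$ is replaced by $f_k^{s(k)}$.

Under $Q$, the transcript is a function of the seed, $\omega_{\le t}$, and the Gaussians of levels at most $t$. So the projections $\Pi_k^t$ are conditionally independent of the vectors $v_k^t$, given $\omega_{\le t}$. Their ranks sum to at most $N$. By (B.3) and Markov's inequality,

$$Q(X_t>\kappa^2)\le\frac{2N}{\Lambda^2\kappa^2}=\kappa . \tag{B.4}$$

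Let $\mathcal E$ be any event determined by the seed, the transcript, $\omega$, and the vectors $v_k^t$ with $s(k)=t$. We claim that

$$P(\mathcal E\cap\mathcal G_t)\le Q(\mathcal E)+3\kappa\sqrt T . \tag{B.5}$$

To compare $P$ with $P'$, condition on $\omega$, the seed, and all Gaussians except the vectors $g_k^{s(k)}$ with $s(k)<t$. The shifts $v_k^{s(k)}$ are then fixed, and $\mathcal E$ becomes an event of the transcript. Each answer is a known constant plus a linear measurement of the remaining Gaussian vector, which is shifted under $P$ and unshifted under $P'$.

Each measurement involves only one component. The quantity $X$ in Lemma 2.1 is therefore

$$X=\sum_{k:\ s(k)<t}\big\|\Pi_k^{s(k)}v_k^{s(k)}\big\|^2\le\sum_{s<t}X_s .$$

It is at most $T\kappa^2$ on $\mathcal G_t$, so the lemma gives

$$P(\mathcal E\cap\mathcal G_t)\le P(\mathcal E,\ X\le T\kappa^2)\le P'(\mathcal E)+\tfrac12\kappa\sqrt T .$$

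To compare $P'$ with $Q$, condition instead on everything except the vectors $g_k^t$ with $s(k)=t$. Now the quantity in Lemma 2.1 is $X_t$. Apply the lemma to $\mathcal E$ and to the certain event, and use (B.4):

$$P'(\mathcal E)\le P'(\mathcal E,\ X_t\le\kappa^2)+P'(X_t>\kappa^2)\le Q(\mathcal E)+Q(X_t>\kappa^2)+\kappa\le Q(\mathcal E)+2\kappa .$$

This proves (B.5).

**Step 5: conclusion.** Take $\mathcal E=\{X_t>\kappa^2\}$ in (B.5). Together with (B.4), this shows that $t$ is the first index with $X_t>\kappa^2$ with probability at most $4\kappa\sqrt T$. Hence $P(\mathcal G_{T-1}^c)\le4\kappa T^{3/2}$.

Next take $t=T-1$ and $\mathcal E=\{\|\hat x\|\le R,\ |\langle u_T,\hat x\rangle|>a\}$. Under $Q$, the output does not depend on $\omega_T$, so $Q(\mathcal E)\le\rho$ by (B.1). Therefore

$$P(\mathcal E)\le\rho+7\kappa T^{3/2}\le\delta/2 .$$

Finally, condition the instance on $\max_k\|\xi_k\|_{r,R}\le\delta$. This gives (a). By (B.2) it at most doubles $P(\mathcal E)$, which gives (b). ∎

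*Proof of Corollary 3.1.* Write $F=F(0)+\sum_{i=1}^TF_i$ with $F_i(z)=F(z^i)-F(z^{i-1})$.

We check that $F_i$ stops at every $t\ne i-1$. For $t\ge i$, this holds because $F_i$ depends only on $z_1,\dots,z_i$. For $t\le i-2$, suppose that $|z_j|\le a$ for all $j>t$. The chain property at index $i-1$, applied to $z^i$, gives $F_i(z)=0=F_i(z^t)$.

Apply Theorem 3.1 to $F_1,\dots,F_T$ with parameters $2B$, $NT$ and $\delta/T$, and set $\xi=\sum_i\xi_i$. A phased algorithm simulates round $m\le T-1$ as follows. It applies the round's functionals to all $f_i$ with $i\ne m$ in phase $m-1$, and to $f_m$ in phase $m$. It then adds the answers and the known contribution of $F(0)$. Theorem 3.1(b) gives the claim. ∎

## C Proof of Theorem 4.1

We construct normalized instances and then rescale them as $\alpha f(x/s)$. We also multiply by fixed functions and add fixed functions. After any of these operations, a measurement of the new function is a measurement of the old one plus a known constant.

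In each case $T$ is a small constant multiple of $\tau$, and the stated parameters give (3.1) under the dimension assumption of the theorem. Call $x$ *unsolved* if $\|x\|>R$ or $|\langle u_T,x\rangle|\le a$.

### C.1 Nonconvex problems

*Proof of (a).* Take $a=\frac14$, $\delta=\frac1{100}$, $r=p+1$ and $R=C_0\sqrt T$. Let $\Phi(y)=2+\arctan y$. Following [3], put $z_0=1$ and

$$F(z)=\sum_{i=1}^T\phi_i(z),\qquad \phi_i(z)=\Psi(-z_{i-1})\Phi(-z_i)-\Psi(z_{i-1})\Phi(z_i).$$

This is a robust zero-chain. Each term involves two consecutive coordinates, so

$$|F|\le4T,\qquad \|\nabla F\|\le C\sqrt T,\qquad \|\nabla^jF\|\le C_j\quad(j\ge2).$$

Suppose that $|z_T|<1$, and let $j$ be the first index with $|z_j|<1$. Every term of $\partial_jF$ is nonpositive, and $|z_{j-1}|\ge1$. Hence $\partial_jF(z)\le-\Phi'(z_j)\le-\frac12$.

Take $U$ and $\xi$ from Corollary 3.1 and define

$$f(x)=\chi(3\|x\|/R)\big(F(U^\top x)+\xi(x)\big)+\tfrac18\|x\|^2 . \tag{C.1}$$

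Then $f(0)-\inf f\le9T$, and the product rule gives $\|\nabla^{p+1}f\|\le C_p$.

The first summand in (C.1) has gradient norm at most $C\sqrt T$. For large $C_0$, it follows that $\|\nabla f(x)\|\ge1$ when $\|x\|\ge2R/3$. At an unsolved point with $\|x\|<2R/3$, the index $j$ above gives $|\langle u_j,\nabla f(x)\rangle|\ge\frac12-\frac14-\delta$. Thus

$$\|\nabla f(x)\|\ge\tfrac15\quad\text{at every unsolved point.} \tag{C.2}$$

Rescale with $s=(6C_p\epsilon/L)^{1/p}$ and $\alpha=6\epsilon s$, and choose $T=\lfloor\Delta/(9\alpha)\rfloor$. The rescaled function belongs to the class, and its gradient norm exceeds $\epsilon$ at unsolved points. Corollary 3.1 proves (a). ∎

*Proof of (b) and (c).* Keep the notation above, with $r=2$. Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-\frac14,\frac14]$, and zero outside $(-\frac12,\frac12)$. For $q\le\frac12$ and $b\in\{0,1\}^T$, define

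$$\Theta_i(z)=\prod_{j\ge i}\zeta(z_j),\qquad F_b=F+\sum_{i=1}^T\Big(\frac{b_i}q-1\Big)\phi_i\Theta_i .$$

A sample $b$ has independent Bernoulli$(q)$ entries, so $E(F_b)=F$.

If $b_{t+1}=0$, then $F_b$ stops at $t$. To see this, suppose that $|z_j|\le\frac14$ for all $j>t$. The terms with $i>t+1$ vanish. The terms with $i=t+1$ cancel, since $\Theta_{t+1}=1$. The remaining terms depend only on $z^t$.

Apply Theorem 3.1 to these $2^T$ functions, with $B\le CT^C/q$. Define $f_b$ by (C.1), using $F_b$ and $\xi_b$. Then $f=E(f_b)$ has the form (C.1) with $\xi=E(\xi_b)$, and so satisfies (C.2).

We next bound the noise. Since $1-\zeta$ is nonnegative and has bounded second derivative, $(\zeta')^2\le C(1-\zeta)$. Therefore

$$\|\nabla\Theta_i\|^2\le C\sum_{j\ge i}(1-\zeta(z_j))\prod_{l\ge i,\ l\ne j}\zeta(z_l)\le C,$$

because the sum is the probability that exactly one of several independent events occurs. The same argument with exactly two events bounds the Frobenius norm of the off-diagonal part of $\nabla^2\Theta_i$. Its diagonal entries are bounded as well.

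So $\phi_i\Theta_i$ and its first two derivatives are bounded by $C$. They vanish outside the set

$$\{|z_{i-1}|>\tfrac12,\ \ |z_j|<\tfrac12\text{ for all }j\ge i\},$$

and these sets are disjoint for different $i$. It follows that, for all $x$,

$$E\|\nabla f_b(x)-\nabla f(x)\|^2\le C/q,\qquad E\|\nabla^2f_b(x)\|^2\le C/q .$$

Integrating the second bound along segments gives mean-square smoothness with constant $C/\sqrt q$.

Now let $b^{(1)},b^{(2)},\dots$ be the samples, which we treat as part of the seed. Put $t_0=0$. Let $t_m$ be the first $t\ge t_{m-1}$ with $b^{(m)}_{t+1}=0$, or $T$ if there is none. As long as $t_m<T$, all measurements of sample $m$ can be made in phase $t_m$.

We have $E(t_m-t_{m-1})\le q/(1-q)\le2q$. With at most $T/(20q)$ samples, level $T$ is therefore reached with probability at most $\frac1{10}$. By Theorem 3.1, the output is unsolved with probability at least $\frac9{10}-\delta$.

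Rescale with $\alpha=6\epsilon s$ and take $q=C\epsilon^2/\lambda$, so that the variance is at most $\lambda$. Use $s=C\epsilon/L$ in (b) and $s=C\epsilon/(L\sqrt q)$ in (c). With $T=\lfloor\Delta/(9\alpha)\rfloor$, the quantity $T/q$ is of order $n_0$ in both cases.

We may round $1/q$ down to an integer. The sampling distribution is then uniform on a finite list with repetitions, as in [1]. ∎

*Proof of (d).* Split $x$ into $K$ coordinate blocks $x^{(k)}$. Let $f_k(x)=h_k(x^{(k)})$, where the $h_k$ are independent instances of (C.1) with $p=1$. The initial gap is at most $9T$, and the mean-square smoothness constant is $C/\sqrt K$.

Suppose that the algorithm uses fewer than $KT/2$ rounds. Then at least $K/2$ components receive fewer than $T$ rounds.

Fix $k$, treat the other blocks as part of the seed, and abort before the $T$th round on component $k$. By Corollary 3.1, the probability that component $k$ receives fewer than $T$ rounds and $\hat x^{(k)}$ is not unsolved is at most $\delta$. Markov's inequality gives

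$$P(\text{at least }K/4\text{ blocks of }\hat x\text{ are unsolved})\ge1-4\delta . \tag{C.3}$$

On this event, (C.2) gives $\|\nabla f(\hat x)\|\ge1/(10\sqrt K)$. The ratio $\Delta L/\epsilon^2$ is invariant under rescaling, and here it is of order $T\sqrt K$. So we may take $T$ of order $\tau$, and $KT$ is of order $n_0$. ∎

### C.2 Convex problems

We first show how to preserve convexity on all of $\mathbb R^d$. Let $F$ be a smooth convex robust zero-chain with $\|F\|_{1,3}\le C$. Apply Corollary 3.1 with $R=3$ and $r=2$. The function

$$g(x)=F(U^\top x)+\xi(x)+\tfrac\delta2\|x\|^2$$

is convex on the ball of radius $3$.

Choose a smooth function $w$ that vanishes on $[0,1]$ and satisfies $0\le w''\le C_1$, with $w''=C_1$ on $[\frac32,3]$ and $w''=0$ on $[4,\infty)$. Define

$$f(x)=\chi(\|x\|)g(x)+w(\|x\|). \tag{C.4}$$

On the shell $2\le\|x\|\le3$, the first summand has Hessian at least $-CI$, and the second has Hessian at least $\frac{C_1}6I$. For a large absolute constant $C_1$, we therefore have:

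- $f$ is convex and $C$-Lipschitz on $\mathbb R^d$. It is $C$-smooth if $\|\nabla^2F\|\le4$.
- $f(x)\ge f(0)+1$ for $\|x\|\ge2$, so its minimizers have norm at most $2$.
- $f(x)\ge F(U^\top x)-\delta$ for $\|x\|\le2$.
- $f(x)\le F(U^\top x)+2\delta$ for $\|x\|\le1$.

*Proof of (e).* Use $F=F^{\rm cvx}$, $a=T^{-3/2}/20$ and $\delta=1/(100T^2)$. The function $F$ is $4$-smooth and vanishes at the unit vector $(z_0,\dots,z_0)$. If $z_T\le a$, Jensen's inequality gives

$$F(z)\ge T\varphi\Big(\frac{z_0-a}T\Big)\ge\frac T2\big(T^{-3/2}-5a\big)^2\ge\frac1{4T^2}.$$

Every unsolved point thus has optimality gap at least $1/(5T^2)$. After rescaling, this gap is $cLR_0^2/T^2$, which proves (e). ∎

*Proof of (f).* With the same $a$ and $\delta$, use the mollified Nemirovski function

$$F(z)=E\max_{1\le j\le T}(z_j+Y_j-5aj),$$

where the $Y_j$ are independent with a smooth even density supported in $[-a,a]$, obtained by rescaling a fixed density. This function is convex and $1$-Lipschitz, and $\|F\|_{3,3}\le CT^C$.

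If $|z_j|\le a$ for all $j\ge i$, no index larger than $i$ attains the maximum. So $F$ is a robust zero-chain.

At the unit vector $-T^{-1/2}(1,\dots,1)$ we have $F\le-T^{-1/2}$. If $z_T\ge-a$, then $F(z)\ge-6aT=-0.3\,T^{-1/2}$. Every unsolved point thus has gap at least $\frac12T^{-1/2}$. After rescaling, this gap is $cLR_0/\sqrt T$, which proves (f). ∎

*Proof of (g).* Normalize $L$ to a sufficiently large absolute constant and put $\mu=K\gamma$. The assumption $L\ge CK\gamma$ gives $\mu\le1$. Set

$$\eta=\mu e^{-2T\sqrt\mu},\qquad a=\delta=c\eta/T^2 .$$

Let $h_1,\dots,h_K$ be independent instances of (C.4) built from $F^{\rm cvx}$. Define $f_k(x)=h_k(x^{(k)})+\frac\gamma2\|x\|^2$. Then

$$f(x)=\frac1K\sum_kH_k(x^{(k)}),\qquad H_k=h_k+\frac\mu2\|\cdot\|^2,\qquad f(0)-\min f\le\frac1T .$$

The quadratic $\frac12\sum_i(z_{i-1}-z_i)^2+\frac\mu2\|z\|^2$ is minimized at

$$z_i^*=z_0\frac{\cosh((T+\frac12-i)\theta)}{\cosh((T+\frac12)\theta)},\qquad 2\cosh\theta=2+\mu .$$

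We have $\|z^*\|\le1$. Since $\theta\le\sqrt\mu$, we also have $z_T^*\ge T^{-1/2}e^{-T\sqrt\mu}$.

On the ball of radius $2$, replacing $\frac12y^2$ by $\varphi(y)$ changes this quadratic by at most $CaT$. By strong convexity, the gap of $H_k$ at an unsolved point is at least

$$\frac\mu2(z_T^*-a)^2-CaT-3\delta\ge\frac\eta{4T}.$$

The argument for (C.3) applies unchanged. With fewer than $KT/2$ rounds, the gap of $f$ is therefore at least $\eta/(16T)$ with probability at least $1-4\delta$.

Rescale so that the initial bound $1/T$ becomes $\Delta$, and take

$$T=\Big\lfloor\frac1{2\sqrt\mu}\log\frac{\mu\Delta}{32\epsilon}\Big\rfloor .$$

Then $\eta\ge32\epsilon/\Delta$, so the final gap exceeds $\epsilon$ and $1/a\le CT^2\Delta/\epsilon$. The assumption $\epsilon\le c\Delta(\gamma/L)^2$ makes the logarithm comparable to $\log(\Delta/\epsilon)$. Hence $KT$ is of order $n_0$. ∎
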